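# Self-Normalization Protects (Quantile, Expected Shortfall) Inference from Many-Regressor Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $k$ regressors and $n$ observations, quantile and expected shortfall regression estimates typically have a bias of order $k/n$, which invalidates conventional tests once $k$ reaches $\sqrt n$. This paper shows that the self-normalized test built from expanding-window estimates needs no bias correction. An exact Gaussian inequality implies that, without trimming, no amount of such bias makes the test liberal at any level up to 10%. In regime-switching time series, the test is asymptotically valid for every contrast if $k\log n=o(n^{3/5})$. If the bias is of full order, $k\log^5n=o(n)$ suffices. The protection comes from the shortest windows. It is lost when the trimmed fraction reaches $c^{-1/2}$, where $c$ is the critical value, and this threshold is sharp as the level tends to zero.

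## 1 Motivation

Expected shortfall (ES) regressions are estimated from few observations. In the Growth-at-Risk application of Hoga and Schulz (2025), three coefficients are fitted to about 19 exceedances. Those authors base inference on self-normalization (SN) in the form of Shao (2010). The estimator is recomputed on an expanding window, and its fluctuations replace a standard error. The shortest windows, a fraction $\epsilon$ of the total, are discarded. Their simulations use $\epsilon=0.1$ for quantile regression (QR) and mostly $\epsilon=0.25$ for ES regression. Their theory holds the number $k$ of regressors fixed, so bias plays no role in it.

When $k$ is not small, the full-sample estimator has a bias of order $k/n$. On a window of length $j$ the bias is larger still, of order $k/j$. What do these badly biased early estimates do to the test?

The main contribution of this paper is to show that they protect it. The bias enters both the numerator and the self-normalizer. We prove that, in the untrimmed limit, the second effect dominates for every size of the bias and every level up to 10%. The usual statistic with the usual critical values therefore remains valid in designs where tests with root-$n$ standard errors reject a true null with probability tending to one. Trimming, which is innocuous for fixed $k$, now matters. The choice $\epsilon=0.25$ loses the guarantee at all conventional levels.

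The literature deals with many regressors in two ways. The first is to assume that the bias is negligible. For QR, Welsh (1989) and He and Shao (2000) require $k^3/n\to0$ up to logarithms. For the orthogonal ES estimator of Barendse (2020), He, Tan and Zhou (2023) require $k^2/n\to0$. The second is to remove the bias, as in Cattaneo, Jansson and Ma (2019), Chang, Kuchibhotla and Rinaldo (2023) and, for panel QR, Chiang and Wu (2026). Lin et al. (2024) show that the jackknife does so for smooth estimating equations when $k=o(n^{2/3})$. Papers that combine SN with biased statistics also correct the bias (Gupta and Seo, 2023; Bastian, 2026).

A correction must be accurate to $o(n^{-1/2})$. The mechanism studied here only needs the bias to be proportional to $1/j$ up to a vanishing relative error. This is why it reaches nearly linear $k$. The price is that the confidence interval widens to the order of the actual estimation error.

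The good size of SN is usually explained by higher-order accuracy under serial correlation (Jansson, 2004; Sun, Phillips and Jin, 2008). To our knowledge, its validity under bias has not been established before. The closest ideas we know are those of Schruben (1982), who uses the sensitivity of the partial-sum bridge to detect initialization bias in simulations, and Ibragimov and Müller (2010), who derive robustness to unequal variances from an exact inequality for the $t$-statistic.

Section 2 treats QR and states the inequality. Section 3 treats ES regressions, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Quantile Regressions

### 2.1 The Linear Quantile Regression Model with Many Regressors

Fix $\tau\in(0,1)$ and consider
$$Y_t=X_t'\alpha_0+\varepsilon_t,\qquad Q_\tau(\varepsilon_t\mid X_t)=0,$$
where $X_t=(1,\tilde X_t')'\in\mathbb R^k$. The dimension $k\ge2$ and the law of the data may depend on $n$. Put $\psi(e)=\tau-1\{e\le0\}$ and $\kappa=\tau(1-\tau)$. Let $\hat\alpha_j$ minimize $\sum_{t\le j}\rho(Y_t-X_t'\alpha)$, where $\rho(e)=e\psi(e)$. On windows too short to determine an estimator, any measurable choice may be made.

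For a deterministic unit vector $a$, let $\theta=a'\alpha_0$ and $\hat\theta_j=a'\hat\alpha_j$. The statistic of Hoga and Schulz (2025) for this contrast is
$$T_n(\epsilon)=\frac{n(\hat\theta_n-\theta)^2}{S_n(\epsilon)},\qquad S_n(\epsilon)=\frac1{n^2}\sum_{j=\lfloor n\epsilon\rfloor+1}^nj^2(\hat\theta_j-\hat\theta_n)^2. \tag{1}$$
A critical value $c$ gives the confidence interval $\hat\theta_n\pm\{cS_n(\epsilon)/n\}^{1/2}$.

### 2.2 Self-Normalized Inference in QR

The constant $C$ below does not depend on $n$. Assumptions 1 and 3 concern only the marginal law of $(\varepsilon_t,X_t)$, and we often drop the index $t$.

**Assumption 1 (Conditional Density of QR Errors).** The error has a conditional density $f(e\mid X)$ with derivative $\dot f$ in $e$. The functions $f$ and $|\dot f|$, and the Lipschitz constant of $\dot f$ in $e$, are bounded by $C$. Moreover, $f(0\mid X)\ge1/C$.

**Assumption 2 (Serial Dependence).** There is a stationary, irreducible, aperiodic Markov chain $\{\zeta_t\}$ on a finite set, whose law does not depend on $n$. Given the chain, the $(\varepsilon_t,X_t)$ are independent, and the law of $(\varepsilon_t,X_t)$ depends only on $\zeta_t$ and $n$.

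**Assumption 3 (Regressors).** $E[XX']=I_k$, and $E\exp\{(v'X)^2/C\}\le2$ for all unit vectors $v$. The vector $\tilde X$ has a Lebesgue density bounded by $C^k$. For all unit vectors $v\in\mathbb R^{k-1}$, the density of $v'\tilde X$ is bounded by $C$.

Assumption 2 covers i.i.d. and Markov-switching data. It allows the generalized errors $\psi(\varepsilon_t)$ to be autocorrelated. The condition $E[XX']=I_k$ is a normalization.

Write $f_0=f(0\mid X)$, $\dot f_0=\dot f(0\mid X)$ and $D=E[f_0XX']$. Define
$$B_\alpha=E\Big[a'D^{-1}X\Big\{\big(\tfrac12-\tau\big)f_0\,X'D^{-1}X-\tfrac\kappa2\dot f_0\,X'D^{-2}X\Big\}\Big],$$
which is $O(k)$, and
$$R_n=\Big(\frac{k\log n}{n}\Big)^{1/4}\Big(k\log n+\sqrt{n\log n}\Big).$$
As a preliminary step, we describe how the bias varies with the window.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $k\log n=o(n)$. Put $\phi_t=a'D^{-1}X_t\psi(\varepsilon_t)$. For every $\epsilon\in(0,1)$,*
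$$\max_{\epsilon n\le j\le n}\Big|j\,a'(\hat\alpha_j-\alpha_0)-\sum_{t\le j}\phi_t-B_\alpha\Big|=O_P(R_n).$$

**Proof:** See Appendix B.

For fixed $k$, the bias of QR was derived by Franguridi, Gafarov and Wüthrich (2020). What matters here is that the same constant $B_\alpha$ appears for every $j$, with a remainder that can be negligible relative to $k$.

Proposition 1 suggests replacing the standard Brownian motion $W(s)$ of the fixed-$k$ theory by $W(s)+b$, where $b$ is the ratio of bias to standard error. For $\epsilon\in[0,1/2]$, set
$$S_{\epsilon,b}=\int_\epsilon^1\{W(s)-sW(1)+b(1-s)\}^2\,ds,\qquad p_\epsilon(b,c)=P\big\{(W(1)+b)^2>c\,S_{\epsilon,b}\big\}.$$
The usual level-$\nu$ critical value $c_\epsilon=c_\epsilon(\nu)$ solves $p_\epsilon(0,c_\epsilon)=\nu$. The following is our main result.

**Theorem 1.**

*(i) If $c\ge25$, then $p_0(b,c)<p_0(0,c)$ for every $b\ne0$. Moreover, $c_\epsilon(\nu)>25$ whenever $\nu\le0.1$.*

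*(ii) For every $\nu\le0.1$ there is $\epsilon_\nu>0$ such that $\sup_bp_\epsilon(b,c_\epsilon)=\nu$ for all $\epsilon\le\epsilon_\nu$.*

*(iii) If $\epsilon\sqrt c\ge1$, then $p_\epsilon(b,c)>p_\epsilon(0,c)$ for all sufficiently small $b\neq0$.*

*(iv) For every $\vartheta\in(0,1)$ there is $c^*$ such that $c\ge c^*$ and $\epsilon\sqrt c\le\vartheta$ imply $\sup_bp_\epsilon(b,c)=p_\epsilon(0,c)$.*

**Proof:** See Appendix A.

A sine expansion explains part (i). With independent standard normal $N_0,N_1,\dots$, the untrimmed limit is
$$\frac{(N_0+b)^2}{\sum_{i\ge1}(N_i+\sqrt2\,b)^2/(\pi i)^2}.$$
Every term of the denominator has twice the noncentrality of the numerator. As $|b|\to\infty$ the ratio tends to $3$, so some lower bound on $c$ is needed.

By parts (i) and (iii), $\epsilon=0.25$ gives a liberal test for some $b$ at every level up to 10%. The same holds for $\epsilon=0.1$ at the 1% level, because the bound (A.3) below gives $c_\epsilon(0.01)>100$.

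Let $\sigma^2=\sum_{t\in\mathbb Z}\operatorname{Cov}(\phi_0,\phi_t)$ and $B=B_\alpha$.

**Corollary 1.** *Suppose Assumptions 1–3 hold, $\liminf\sigma>0$, and either*

*(a) $k\log n=o(n^{3/5})$, or*

*(b) $k\log^5n=o(n)$ and $\liminf|B|/k>0$.*

*Let $\nu\le0.1$ and $b_n=B/(\sigma\sqrt n)$. Then the following hold.*

*(i) For fixed $\epsilon\in(0,1/2]$ and $c\ge25$,*
$$P\{T_n(\epsilon)>c\}-p_\epsilon(b_n,c)\to0,$$
*and the length of the confidence interval has exact order $n^{-1/2}+|B|/n$ in probability. In particular, $\limsup P\{T_n(\epsilon)>c_\epsilon\}\le\nu$ if $\epsilon\le\epsilon_\nu$.*

*(ii) For every sequence $\epsilon_n\to0$, including $\epsilon_n=0$,*
$$\limsup_{n\to\infty}P\{T_n(\epsilon_n)>c_0\}\le\nu.$$

**Proof:** See Appendix A.

In case (b) with $k/\sqrt n\to\infty$, Proposition 1 gives $\sqrt n|\hat\theta_n-\theta|\to\infty$ in probability. Every $t$-test with a standard error of order $n^{-1/2}$ then rejects the true null with probability tending to one. The SN interval covers $\theta$ with probability tending to one.

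## 3 Expected Shortfall Regressions

### 3.1 The Linear ES Regression Model with Many Regressors

We add the equation
$$Y_t=X_t'\beta_0+\xi_t,\qquad E[\xi_t1\{\varepsilon_t>0\}\mid X_t]=0,$$
so that $X_t'\beta_0$ is the conditional upper ES. The estimator of Hoga and Schulz (2025) is least squares on the exceedances:
$$\hat\beta_j=\arg\min_\beta\sum_{t\le j}1\{Y_t>X_t'\hat\alpha_j\}(Y_t-X_t'\beta)^2.$$
It depends on the QR step to first order. It also omits the $k$ observations that the QR fit interpolates. Both features affect the bias at order $k/n$.

### 3.2 Self-Normalized ES Inference

**Assumption 1\*.** Assumption 1 holds and $E[\varepsilon^41\{\varepsilon>0\}\mid X]\le C$.

Under this assumption the mean excess $\Delta=X'(\beta_0-\alpha_0)=\varepsilon-\xi$ is bounded. Put
$$K=E[\Delta f_0XX'],\qquad h=\frac a{1-\tau},\qquad g=D^{-1}Kh.$$
(Hoga and Schulz print $\xi-\varepsilon$ in $K$. The sign used here makes $K$ positive definite.) Define
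$$\phi_t=g'X_t\psi(\varepsilon_t)+h'X_t\,\xi_t1\{\varepsilon_t>0\},\qquad w_0=g'X-\Delta\,h'X, \tag{2}$$
and
$$\begin{aligned}B_\beta={}&E\big[(\tfrac12g'X-\tau w_0)f_0\,X'D^{-1}X\big]-\tfrac\kappa2E\big[(w_0\dot f_0+f_0\,h'X)\,X'D^{-2}X\big]\\&-\tau E\big[h'X\cdot X'KD^{-1}(I_k-f_0D^{-1})X\big].\end{aligned}$$

**Theorem 2.** *Suppose Assumptions 1\*, 2 and 3 hold and $k\log n=o(n)$. For every $\epsilon\in(0,1)$,*
$$\max_{\epsilon n\le j\le n}\Big|j\,a'(\hat\beta_j-\beta_0)-\sum_{t\le j}\phi_t-B_\beta\Big|=O_P(R_n).$$

**Proof:** See Appendix B.

Estimating $B_\beta$ directly would involve a conditional density and its derivative given $k$ regressors. The SN test needs neither.

**Corollary 2.** *With Assumption 1\* in place of Assumption 1, Corollary 1 holds for $\theta=a'\beta_0$ and $\hat\theta_j=a'\hat\beta_j$, with $B=B_\beta$ and $\phi_t$ from (2).*

**Proof:** See Appendix A.

If heavy trimming is unavoidable, case (a) permits a jackknife in the manner of Quenouille (1949). With $j_0=\lceil\epsilon n\rceil$, the constant $B$ cancels from $(j\hat\theta_j-j_0\hat\theta_{j_0})/(j-j_0)$, and $R_n=o(\sqrt n)$. The untrimmed statistic (1) computed from these $n-j_0$ estimates therefore has the usual bias-free limit. This argument does not extend to all of case (b), where $R_n$ may exceed $\sqrt n$.

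## 4 Examples

The examples show that the bias condition in case (b) holds in ordinary designs. The bias depends only on the marginal law. Throughout, $x$ is uniform on $[-\sqrt3,\sqrt3]$ and $Z\sim N(0,I_{k-2})$ is independent of $x$.

**Example 1.** Let $\varepsilon$ be independent of $X$, and put $m_a=E[\|X\|^2a'X]$. Then $D=f_0I_k$, $K=\Delta D$ and $w_0=0$, so
$$B_\alpha=\frac{m_a}{f_0}\Big(\frac12-\tau-\frac{\kappa\dot f_0}{2f_0^2}\Big),\qquad B_\beta=\frac{m_a}{2(1-\tau)}\Big(\Delta-\frac\kappa{f_0}\Big).$$
For Gaussian errors with unit variance and $\tau=0.9$, these are about $-0.41m_a$ and $-0.20m_a$. The intercept, which is the average conditional quantile or ES, has $m_a=k$. If $X=(1,x,\sqrt{1+x/2}\,Z')'$, the slope on $x$ has $m_a=(k-2)/2$.

**Example 2.** Consider a version of the simulation design of Hoga and Schulz (2025) with a bounded regressor and added controls. Let $X=(1,x,Z')'$ and $Y=x+(2+x/2)e$, where $e$ is standard normal with $\tau$-quantile $z_\tau$ and is independent of $X$. For the slope on $x$,
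$$B_\alpha=(k-2)\,\frac{\kappa z_\tau}{2(Ef_0)^2}\;a'D^{-1}E\Big[\frac{f_0X}{2+x/2}\Big]+O(1).$$
The last factor is the $f_0$-weighted least squares slope of a strictly decreasing function of $x$, so it is a negative constant. Thus irrelevant, independent controls create a bias of full order whenever $\tau\ne1/2$.

## 5 Conclusion

Expanding-window estimates reveal the bias of an estimator as well as its variance, and SN uses both. For (quantile, ES) regressions this gives valid tests far beyond $k=\sqrt n$, provided little is trimmed.

The results have limits. They concern one contrast at a time. The threshold $\epsilon_\nu$ is identified only as $\nu\to0$, and we do not decide whether $\epsilon=0.1$ is safe at the 5% level. Beyond case (a), the corollaries do not cover contrasts with $B=o(k)$. Assumption 2 is stronger than the mixing condition of the fixed-$k$ theory and excludes lagged dependent variables. Theorem 1 itself is model-free. It applies to any estimator whose expanding-window errors consist of a partial sum obeying a functional central limit theorem, a constant, and a negligible remainder.

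# Appendix

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $N$ is standard normal, and $\bar\Phi$ is its upper tail function. We write $\mathbb E_j$ for the average over $t\le j$. Constants $C$ may change from line to line but never depend on $n$, $k$ or $j$. Bounds involving $n$ are asserted for all large $n$.

## A Proofs of Theorem 1 and Corollaries 1–2

Put $l=1-\epsilon$ and $L_b(\lambda)=E\exp(-\lambda^2S_{\epsilon,b}/2)$. We need two lemmas.

**Lemma 1.** *$L_b(\lambda)=A(\lambda)^{-1/2}\exp\{-b^2G(\lambda)/2\}$, where*
$$A(\lambda)=\cosh(l\lambda)\Big\{\epsilon+\frac{\tanh(l\lambda)}\lambda\Big\},\qquad G(\lambda)=\Big\{\epsilon+\frac{\tanh(l\lambda)}\lambda\Big\}^{-1}-1\ge0.$$

**Proof:** The process in $S_{\epsilon,b}$ is a Brownian bridge from $b$ to $0$. Let $\mathsf n_v$ be the $N(0,v)$ density. Mehler's formula states that a Brownian motion $V$ started at $y$ satisfies
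$$E\Big[e^{-\frac{\lambda^2}2\int_0^lV^2}\,\Big|\,V(l)=0\Big]\mathsf n_l(y)=\cosh(l\lambda)^{-1/2}\,\mathsf n_v(y),\qquad v=\frac{\tanh(l\lambda)}\lambda.$$
Integrating over the position $y$ at time $\epsilon$ gives $L_b(\lambda)=\cosh(l\lambda)^{-1/2}\mathsf n_{\epsilon+v}(b)/\mathsf n_1(b)$. ∎

**Lemma 2.** *If $\varsigma\ge e^{b^2/2}$, then $P(|N+b|>x)\le P(\varsigma|N|>x)$ for all $x\geq 0$.*

**Proof:** The logarithm of the ratio of the two densities is
$$\log\varsigma-b^2/2+\log\cosh(bx)-(1-\varsigma^{-2})x^2/2.$$
It is concave in $x^2$ and nonnegative at $x=0$. Hence it is nonnegative on an interval starting at $0$ and negative afterwards, which gives the ordering. ∎

**Proof of Theorem 1:** Craig's (1991) formula is $P(|N|>x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2u)}du$. Put $\lambda_u=\sqrt c/\sin u$. Since $W(1)$ is independent of $S_{\epsilon,b}$, this formula and Lemma 2 give, for $\varsigma\ge e^{b^2/2}$,
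$$p_\epsilon(0,c)=\frac2\pi\int_0^{\pi/2}L_0(\lambda_u)\,du,\qquad p_\epsilon(b,c)\le\frac2\pi\int_0^{\pi/2}L_b(\lambda_u/\varsigma)\,du. \tag{A.1}$$
By symmetry we may take $b>0$.

*Part (i) for $b^2\le5/4$.* For $\epsilon=0$, put $x_i=\lambda^2/(\pi i)^2$. Euler's expansions give
$$A(\lambda)=\frac{\sinh\lambda}\lambda=\prod_{i\ge1}(1+x_i),\qquad G(\lambda)=\lambda\coth\lambda-1=\sum_{i\ge1}\frac{2x_i}{1+x_i}.$$
Let $\varsigma^2=1+2b^2$. Since $e^y>1+y$ for $y>0$, we have $(1+x_i)\exp\{2b^2x_i/(1+x_i)\}>1+\varsigma^2x_i$. Therefore
$$L_b(\lambda)<L_0(\varsigma\lambda). \tag{A.2}$$
Also $e^{b^2}\le1+2b^2$ in this range, by convexity and $e^{5/4}<7/2$. Now (A.1) and (A.2) give $p_0(b,c)<p_0(0,c)$.

*A lower bound on the nominal level.* In (A.1), use $L_0(\lambda)\ge\sqrt{2\lambda}\,e^{-\lambda/2}$ and substitute $1/\sin u=1+y$. Since $(1+y)(2+y)\le2e^{3y/2}$,
$$\begin{aligned}p_0(0,c)&\ge\frac{2\sqrt2}\pi c^{1/4}e^{-\sqrt c/2}\int_0^\infty\frac{e^{-\sqrt c\,y/2}\,dy}{\sqrt{y(1+y)(2+y)}}\\&\ge\sqrt{\frac8\pi}\Big(1+\frac3{2\sqrt c}\Big)^{-1/2}e^{-\sqrt c/2}.\end{aligned} \tag{A.3}$$
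For $c\ge25$ this is at least $1.39e^{-\sqrt c/2}$. In particular, $p_\epsilon(0,25)\ge p_0(0,25)>0.11$, which proves the claim about $c_\epsilon$.

*Part (i) for $b^2>5/4$.* We first show that
$$P(|N+b|>x)\le0.542\,e^{b^2-x^2/3}\qquad(x\ge0).$$
For $x<b$, the right side exceeds $0.542e^{5/6}>1$. For $x\ge b$, the bound $\bar\Phi(y)\le e^{-y^2/2}/2$ shows that the left side is at most $\frac12(1+e^{-5/2})e^{-(x-b)^2/2}$. It remains to note that $(x-b)^2\ge2x^2/3-2b^2$.

Put $\lambda=\sqrt{2c/3}\ge4.08$. Since $G(\lambda)\ge\lambda-1$ and $L_0(\lambda)\le1.415\sqrt\lambda\,e^{-\lambda/2}$,
$$p_0(b,c)\le0.542\,e^{b^2}L_b(\lambda)\le0.542\,L_0(\lambda)e^{-b^2(\lambda-3)/2}\le0.77\sqrt\lambda\,e^{15/8-9\lambda/8}.$$
As $\sqrt c/2\le0.615\lambda$, (A.3) yields
$$p_0(b,c)/p_0(0,c)\le0.56\sqrt\lambda\,e^{1.875-0.51\lambda}.$$
The right side decreases for $\lambda\ge1$ and is below $0.93$ at $\lambda=4.08$. This proves (i).

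*Smoothness.* With $\varrho=S_{\epsilon,b}^{1/2}$,
$$p_\epsilon(b,c)=E\big[\bar\Phi(\sqrt c\,\varrho-b)+\bar\Phi(\sqrt c\,\varrho+b)\big].$$
Since $\varrho$ is the $L^2[\epsilon,1]$ norm of an affine function of $b$, we have $|\partial_b\varrho|\le1$ and $|\partial_b^2\varrho|\le1/\varrho$. By Lemma 1, $E\varrho^{-2}=\int_0^\infty\lambda L_b(\lambda)d\lambda$ is bounded uniformly in $b$ and $\epsilon\le1/2$. Uniform integrability shows that $p_\epsilon(b,c)$ and $\partial_b^2p_\epsilon(b,c)$ are jointly continuous in $(\epsilon,b,c)$.

As $|b|\to\infty$, the ratio $(W(1)+b)^2/S_{\epsilon,b}$ tends to $3/(1-\epsilon)^3\le24$. Hence
$$\sup_{\epsilon\le1/2,\;c\ge25}p_\epsilon(b,c)\le p_{1/2}(b,25)\to0\qquad(|b|\to\infty). \tag{A.4}$$

*Part (iii).* The probability $P\{(W(1)+b_1)^2>cS_{\epsilon,b_2}\}$ is even in each of $b_1$ and $b_2$, so its mixed derivative vanishes at the origin. At $b_1=0$,
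$$\partial_{b_1}^2P(|N+b_1|>x)=-x\,\partial_xP(|N|>x).$$
By Craig's formula, $\partial_b^2p_\epsilon(0,c)$ is therefore $2/\pi$ times the integral of $-\lambda\,\partial_\lambda L_0-GL_0$ along $\lambda=\lambda_u$. Inserting Lemma 1 gives
$$\partial_b^2p_\epsilon(0,c)=\frac1\pi\int_0^{\pi/2}\frac{l\sinh(l\lambda_u)}{A(\lambda_u)^{3/2}}\Big\{\epsilon\lambda_u-\coth(l\lambda_u)+\frac1{l\lambda_u}\Big\}du. \tag{A.5}$$
We have $0<\coth y-1/y<1$ for $y>0$, and $\lambda_u\ge\sqrt c$. So (A.5) is positive when $\epsilon\sqrt c\ge1$, which proves (iii).

*Part (ii).* At $\epsilon=0$, (A.5) is negative. Continuity and strict monotonicity in $c$ give $c_\epsilon\to c_0$ as $\epsilon\to0$. Hence there is $b_0>0$ such that, for all small $\epsilon$, the even function $p_\epsilon(\cdot,c_\epsilon)$ is concave on $[-b_0,b_0]$. It is at most $\nu$ there. By (A.4), it is below $\nu$ for $|b|\ge b_1$, with $b_1$ independent of $\epsilon$. On $b_0\le|b|\le b_1$, the strict inequality in (i) persists for small $\epsilon$ by compactness.

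*Part (iv).* Let $\omega=\sqrt c$ be large and $\epsilon\le\vartheta/\omega$. The function $A(\lambda)/\cosh(l\lambda)$ decreases and $\lambda A(\lambda)/\cosh(l\lambda)$ increases. Thus $\partial_\lambda\log A\le1$ everywhere, and
$$\partial_\lambda\log A\ge l\tanh(l\lambda)-1/\lambda\ge1/2\qquad(\lambda\ge\omega).$$
Restricting the first integral in (A.1) to $\lambda_u\le\omega+1$, we obtain from these two bounds
$$p_\epsilon(0,c)\ge\frac{L_0(\omega)}{C\sqrt\omega},\qquad L_0(\lambda)\le L_0(\omega)e^{-(\lambda-\omega)/4}\quad(\lambda\ge\omega). \tag{A.6}$$
Moreover, $G$ is increasing, and $G(\lambda)\ge\lambda/(1+\vartheta)-1$ for $\lambda\le\omega$.

Choose $b_0\in(0,1]$ and $\eta>0$ such that $e^{-b_0^2/2}/(1+\vartheta)>1/2+\eta$. For $b\le b_0$, $\lambda\ge\omega$ and large $\omega$,
$$\log\frac{L_b(\lambda e^{-b^2/2})}{L_0(\lambda)}\le\frac{\lambda b^2}4-\frac{b^2}2\Big(\frac12+\eta\Big)\omega=b^2\Big\{\frac{\lambda-\omega}4-\frac{\eta\omega}2\Big\}.$$
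Use (A.1) with $\varsigma=e^{b^2/2}$. Jensen's inequality for the concave map $y\mapsto y^{b^2}$, under the probability measure proportional to $L_0(\lambda_u)du$, and then (A.6) give
$$p_\epsilon(b,c)/p_\epsilon(0,c)\le\big(C\sqrt\omega\,e^{-\eta\omega/2}\big)^{b^2}\le1.$$

For $b>b_0$, put $y=1-\omega^{-1/2}$. For large $\omega$ we have $G(\omega\sqrt y)-y/(1-y)\ge\omega/4$. Markov's inequality then gives
$$p_\epsilon(b,c)\le(1-y)^{-1/2}e^{b^2y/\{2(1-y)\}}L_b(\omega\sqrt y)\le\omega^{1/4}L_0(\omega)\,e^{\sqrt\omega/2-b_0^2\omega/8}.$$
By (A.6), this is below $p_\epsilon(0,c)$ for large $\omega$. ∎

**Proof of Corollaries 1 and 2:** The $\phi_t$ have mean zero and uniformly bounded fourth moments. Pass to a subsequence along which their means and variances in each regime converge. The scaled partial sums of $E[\phi_t\mid\zeta_t]$ converge by the functional central limit theorem for finite Markov chains. Given the chain, those of $\phi_t-E[\phi_t\mid\zeta_t]$ converge by its Lindeberg version, to a limit that does not depend on the chain. Hence
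$$(\sigma\sqrt n)^{-1}\sum_{t\le ns}\phi_t\Rightarrow W(s).$$

Put $d_n=\sigma\sqrt n+|B|$. Under (a) or (b), $R_n=o(d_n)$. Pass to a further subsequence on which $(\sigma\sqrt n,B)/d_n\to(\varrho_1,\varrho_2)$. Proposition 1 or Theorem 2 gives
$$\lfloor ns\rfloor(\hat\theta_{\lfloor ns\rfloor}-\theta)/d_n\Rightarrow\varrho_1W(s)+\varrho_2\qquad\text{on }[\epsilon,1].$$
By continuous mapping, $nS_n(\epsilon)/d_n^2$ has an almost surely positive and finite limit. This gives the order of the length.

If $\varrho_1>0$, then $b_n\to b=\varrho_2/\varrho_1$, and $T_n(\epsilon)$ converges to the continuously distributed variable $(W(1)+b)^2/S_{\epsilon,b}$. If $\varrho_1=0$, then $T_n(\epsilon)\to3/(1-\epsilon)^3<c$ in probability, and $p_\epsilon(b_n,c)\to0$ by (A.4). Every subsequence has a further subsequence of one of these kinds. Together with Theorem 1(ii), this proves (i).

For (ii), note that $T_n(\epsilon_n)\le T_n(\epsilon)$ once $\epsilon_n\le\epsilon$. The upper limit in question is thus at most $\sup_bp_\epsilon(b,c_0)$. As $\epsilon\to0$, this tends to $\sup_bp_0(b,c_0)=\nu$ by joint continuity, (A.4) and Theorem 1(i). ∎

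## B Proofs of Proposition 1 and Theorem 2

We treat both estimators together. For QR, set $h=0$ and $g=D^{-1}a$ in (2), and drop all terms involving $\xi$, $\Delta$ or $K$. In both cases $\|g\|+\|h\|\le C$. Define
$$\psi_t(\delta)=\psi(\varepsilon_t-X_t'\delta),\quad J_t(\delta)=\psi_t(\delta)-\psi_t(0),\quad w_t=g'X_t+\xi_th'X_t,\quad\mu(\delta)=E[wJ(\delta)].$$
Let $\hat\delta_j=\hat\alpha_j-\alpha_0$ and $\bar\delta_j=D^{-1}\mathbb E_j[X\psi(\varepsilon)]$. Put $r=C_0(k\log n/n)^{1/2}$ for a large constant $C_0\geq1$. Then $r\to0$, and $R_n$ has the same order as $\{nr(nr^4+\log n)\}^{1/2}$.

We use the description of QR solutions in Koenker and Bassett (1978, Theorems 3.1 and 3.3). For data in general position, some solution interpolates a set $\mathcal H$ of exactly $k$ observations. Such a fit $\hat\delta_j$ is optimal if and only if the numbers $u_t$ defined by
$$\sum_{t\le j,\;t\notin\mathcal H}X_t\psi_t(\hat\delta_j)+\sum_{t\in\mathcal H}X_tu_t=0 \tag{B.1}$$
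lie in $[\tau-1,\tau]$. It is the unique solution if they lie in the open interval.

Our data have a joint density, so they are almost surely in general position. For fixed $\mathcal H$ and fixed signs of the other residuals, each $u_t$ is a nonconstant affine function of the remaining regressors, because $k\ge2$. The endpoints therefore have probability zero, and the solution is almost surely unique for $j>k$.

Note that $\phi_t=(\tau-1)g'X_t+w_t1\{\varepsilon_t>0\}$. Adding $g'$ times (B.1) to the left side below gives the exact identity
$$\sum_{t\le j}h'X_t\,\xi_t1\{\varepsilon_t>X_t'\hat\delta_j\}=\sum_{t\le j}\phi_t+(j-k)\mu(\hat\delta_j)+U_j, \tag{B.2}$$
where
$$U_j=\sum_{t\le j,\;t\notin\mathcal H}\{w_tJ_t(\hat\delta_j)-\mu(\hat\delta_j)\}+\sum_{t\in\mathcal H}\big\{(u_t+1-\tau)g'X_t-w_t1\{\varepsilon_t>0\}\big\}.$$

The following four lemmas are proved in Appendix C. In the first two, the data are i.i.d., $\epsilon n\le j\le n$, $L>0$ is arbitrary, and $C_0$ is large enough given $L$.

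**Lemma 3.** *With probability at least $1-n^{-L}$,*
$$\|\hat\delta_j\|\le r,\qquad\|\hat\delta_j-\bar\delta_j\|\le Cr^{3/2},\qquad\|(\mathbb E_j-E)[1\{\varepsilon>0\}XX']\|\le Cr,$$
*and $\sup_{\|\delta\|\le r}\|(\mathbb E_j-E)[J(\delta)XX']\|\le Cr^{3/2}$. Under Assumption 1\*, the last bound also holds with $\xi X$ in place of $XX'$.*

**Lemma 4.** *Let $\varpi=f_0X'D^{-1}X$ and $B_0=E[\varpi(\frac12g'X-\tau w_0)]$. With probability at least $1-n^{-L}$, we have $|U_j-B_0|\le CR_n$.*

**Lemma 5.** *Let the chain in Assumption 2 have $d$ states. For $\epsilon n\le j\le n$, let $\mathcal A_j$ be a permutation-invariant event determined by the first $j$ observations. Suppose each $\mathcal A_j$ has probability at most $n^{-d-1}$ under i.i.d. sampling from the marginal law. Then $P(\bigcup_j\mathcal A_j)\to0$ under Assumption 2.*

**Lemma 6.** *Let $p_t,q_t\in\mathbb R^k$ be mean-zero functions of $(\varepsilon_t,X_t)$ with $E(v'p)^4+E(v'q)^4\le C$ for all unit vectors $v$. Under Assumption 2, uniformly in $\epsilon n\le j\le n$,*
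$$\|\mathbb E_jp\|=O_P\big(\sqrt{k/n}\big),\qquad j(\mathbb E_jp)'(\mathbb E_jq)=E[p'q]+O_P(\sqrt k).$$

**Proof of Proposition 1:** By Lemma 5, the bounds of Lemmas 3 and 4 hold for all $j\in[\epsilon n,n]$ simultaneously, with probability tending to one. All remainders below are uniform in $j$. Assumption 1 gives
$$\mu(\delta)=-E\int_0^{X'\delta}(w_0+e\,h'X)f(e\mid X)\,de=(Kh-Dg)'\delta-\tfrac12\delta'\Gamma\delta+O(\|\delta\|^3),$$
where $\Gamma=E[(w_0\dot f_0+f_0h'X)XX']$ has bounded norm. By Lemmas 3 and 6,
$$j\hat\delta_j'\Gamma\hat\delta_j=j\bar\delta_j'\Gamma\bar\delta_j+O_P(nr^{5/2})=\kappa\operatorname{tr}(\Gamma D^{-2})+O_P(R_n).$$
Also $k\mu(\hat\delta_j)=O_P(kr)=O_P(R_n)$. So (B.2) becomes
$$\sum_{t\le j}h'X_t\xi_t1\{\varepsilon_t>X_t'\hat\delta_j\}=\sum_{t\le j}\phi_t+j(Kh-Dg)'\hat\delta_j+B_0-\tfrac\kappa2\operatorname{tr}(\Gamma D^{-2})+O_P(R_n). \tag{B.3}$$
For $h=0$ and $g=D^{-1}a$, this is the assertion. ∎

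**Proof of Theorem 2:** Now $Kh=Dg$. Define
$$\hat q_j=\mathbb E_j[1\{\varepsilon>X'\hat\delta_j\}\xi X],\qquad\Xi_j=\mathbb E_j[1\{\varepsilon>X'\hat\delta_j\}XX']-(1-\tau)I_k,$$
so that $\hat\beta_j-\beta_0=\{(1-\tau)I_k+\Xi_j\}^{-1}\hat q_j$. Put $D_h=E[f_0(h'X)XX']$. For $\|\delta\|\le r$,
$$E[J(\delta)\xi X]=K\delta+O(r^2),\qquad E[J(\delta)XX']h=-D_h\delta+O(r^2),$$
and $\|E[J(\delta)XX']\|\le Cr$. Lemmas 3 and 5 thus give
$$\|\Xi_j\|=O_P(r),\qquad\hat q_j=\mathbb E_jq+O_P(r^{3/2}),\qquad\Xi_jh=\mathbb E_jp+O_P(r^{3/2}),$$
where
$$q=1\{\varepsilon>0\}\xi X+KD^{-1}X\psi(\varepsilon),\qquad p=1\{\varepsilon>0\}XX'h-(1-\tau)h-D_hD^{-1}X\psi(\varepsilon).$$
Expanding the inverse and applying Lemma 6,
$$j\,a'(\hat\beta_j-\beta_0)=jh'\hat q_j-\frac{j(\Xi_jh)'\hat q_j}{1-\tau}+O_P(nr^3)=jh'\hat q_j-\frac{E[p'q]}{1-\tau}+O_P(R_n).$$
The first term is given by (B.3). Given $X$, the variable $1\{\varepsilon>0\}\xi$ is orthogonal to $1$, $1\{\varepsilon>0\}$ and $\psi(\varepsilon)$. Hence
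$$E[p'q]=\kappa E[h'X\cdot X'KD^{-1}X]-\kappa\operatorname{tr}(D_hKD^{-2}).$$
The constants add up to $B_\beta$. ∎

## C Proofs of Lemmas 3–6

**Proof of Lemma 3:** Fix $\|\delta\|\le r$ and unit vectors $v_1,v_2$. Let $\omega$ be $(v_1'X)(v_2'X)$ or $\xi v_1'X$. We have $P(J(\delta)\ne0\mid X)\le C|X'\delta|$. On that event $|\xi|\le C+|X'\delta|$, so $|\omega|$ is bounded by a sub-exponential function of $X$. By Cauchy–Schwarz,
$$E|J(\delta)\omega|^i\le r\,i!\,C^i\qquad(i\ge2).$$
Bernstein's inequality bounds $|(\mathbb E_j-E)[J(\delta)\omega]|$ by $C(\sqrt{rx/n}+x/n)$, outside an event of probability $2e^{-x}$.

Take $x$ to be a large multiple of $k\log n$. Apply a union bound over an $n^{-2}$-net for $\delta$ and $1/4$-nets for $v_1,v_2$. If $\delta$ is within $n^{-2}$ of a net point $\delta_0$, then
$$|J(\delta)-J(\delta_0)|\le\bar J:=1\{|\varepsilon-X'\delta_0|\le n^{-2}\|X\|\}.$$
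The same Bernstein bound applies to $\bar J|\omega|$, whose mean is at most $C/n$. This proves the two uniform bounds.

The same argument without $J$ bounds $\|(\mathbb E_j-E)[1\{\varepsilon>0\}XX']\|$ and $\|\bar\delta_j\|$ by $C(k\log n/n)^{1/2}$, with $C$ independent of $C_0$. Choose $C_0$ so that $\|\bar\delta_j\|\le r/2$. Since $X$ is the first column of $XX'$,
$$-\mathbb E_j[X\psi(\varepsilon-X'\delta)]=D(\delta-\bar\delta_j)+O(r^{3/2})\qquad(\|\delta\|\le r).$$
The left side is a subgradient of the convex QR objective. It points strictly outward on the sphere $\|\delta-\bar\delta_j\|=Cr^{3/2}$ when $C$ is large. So $\hat\delta_j$ lies inside that sphere. ∎

**Proof of Lemma 4:** We apply exponential tilting to the exact density of Koenker and Bassett (1978), as Portnoy (2012) did for fixed $k$. Only an upper bound on the density is needed. Controlling the odd cubic term by Gaussian concentration is an idea from high-dimensional Laplace approximation (Katsevich, 2023).

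Put $m=j-k$ and $\mathcal E=1+nr^4+z^2nr$. We show that, for $|z|$ below a small constant,
$$E\big[e^{z(U_j-B_0)}1\{\|\hat\delta_j\|\le r\}\big]\le e^{C\mathcal E}. \tag{C.1}$$
The lemma follows from Lemma 3 and Markov's inequality with $z=\pm\{(nr^4+\log n)/(nr)\}^{1/2}$, which tends to zero.

Since $k\le nr^2$, each of $k^2/n$, $kr^2$, $kz^2$, $k|z|r$ and $n|z|r^{5/2}$ is at most $\mathcal E$. For $\|\delta\|\le r$, write
$$\gamma=D\delta/\kappa,\qquad x=\gamma'X,\qquad y=\delta'X,\qquad\psi_\delta=\psi(\varepsilon-y).$$
The random exponents below are bounded by functions of $X$ with sub-exponential norm $O(r+|z|)$. Hölder's inequality therefore justifies the Taylor expansions under the expectations.

*Step 1: An integral bound.* Let
$$M=E\exp\{x\psi_\delta+zwJ(\delta)\},$$
and let $\tilde P$ have density $M^{-1}\exp\{x\psi_\delta+zwJ(\delta)\}$ with respect to the law of one observation. Under $\tilde P$, a sum of $m$ independent copies of $X\psi_\delta$ has a density with respect to the product $\Lambda$ of counting and Lebesgue measure on $(m\tau+\mathbb Z)\times\mathbb R^{k-1}$. Let $\bar p$ be the supremum of that density.

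By symmetry take $\mathcal H=\{1,\dots,k\}$, at the cost of a factor $\binom jk$. Let $\mathbf X$ have rows $X_1',\dots,X_k'$. Given $\mathbf X$, the interpolating fit has density $|\det\mathbf X|\prod_{t\le k}f(X_t'\delta\mid X_t)$ at $\delta$. By (B.1), it is the QR solution when $\sum_{t>k}X_t\psi_t(\delta)$ falls in
$$\mathcal P=\{-\mathbf X'u:u\in(\tau-1,\tau)^k\}.$$
Change the law of the last $m$ observations to $\tilde P$. Given $\mathbf X$ and $\delta$, the expectation of $e^{zU_j}$ on this event is then at most
$$(Me^{-z\mu(\delta)})^m\,\bar p\int_{\mathcal P}\exp\Big(\sum_{t\le k}\big[\gamma'X_tu_t+z\{(u_t+1-\tau)g'X_t-w_t1\{X_t'\delta>0\}\}\big]\Big)d\Lambda,$$
where $w_t$ is evaluated at $\varepsilon_t=X_t'\delta$.

The first coordinate of $-\mathbf X'u$ is $-\sum_tu_t$. For almost every $(u_1,\dots,u_{k-1})$, exactly one $u_k\in(\tau-1,\tau)$ puts it in $m\tau+\mathbb Z$. On each such sheet, $d\Lambda=|\det\mathbf X|\,du_1\cdots du_{k-1}$. Hence $\Lambda/|\det\mathbf X|$ is a probability measure on $\mathcal P$. By symmetry, any $k-1$ coordinates of $u$ are independent and uniform under it.

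Split the coordinates into two nonempty groups, and use Cauchy–Schwarz and $\sinh s/s\le e^{s^2/6}$. Under this measure, for any numbers $s_t$,
$$E\exp\Big(\sum_ts_tu_t\Big)\le\prod_t\exp\{(\tau-\tfrac12)s_t+s_t^2/12\}.$$
The integral over $\mathcal P$ is therefore at most $|\det\mathbf X|\prod_{t\le k}e^{\ell(X_t)}$, where
$$\ell(X)=(\tau-\tfrac12)x+z\big\{\tfrac12g'X-(w_0+y\,h'X)1\{y>0\}\big\}+\tfrac1{12}(x+zg'X)^2.$$
The Cauchy–Binet identity states that $E[(\det\mathbf X)^2\prod_t\omega(X_t)]=k!\det E[\omega(X)XX']$. It gives
$$E\big[e^{zU_j}1\{\|\hat\delta_j\|\le r\}\big]\le j^k\int_{\|\delta\|\le r}(Me^{-z\mu(\delta)})^m\;\bar p\;\det E\big[f(y\mid X)e^{\ell(X)}XX'\big]\,d\delta. \tag{C.2}$$
We bound the three factors in turn.

*Step 2: The moment generating function.* Let $\kappa_3=E\psi(\varepsilon)^3$. Then
$$E[\psi_\delta\mid X]=-f_0y-\tfrac12\dot f_0y^2+O(|y|^3),$$
$$E[\psi_\delta^2\mid X]=\kappa+(1-2\tau)f_0y+O(y^2),\qquad E[\psi_\delta^3\mid X]=\kappa_3+O(|y|).$$
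By the choice of $\gamma$,
$$Ee^{x\psi_\delta}=1-\frac{\|D\delta\|^2}{2\kappa}+P_3(\delta)+O(r^4),$$
where
$$P_3(\delta)=E\big[-\tfrac12\dot f_0xy^2+(\tfrac12-\tau)f_0x^2y+\tfrac16\kappa_3x^3\big].$$
This is a cubic form whose gradient has norm at most $Cr^2$ on the ball. Considering $y>0$ and $y<0$ separately,
$$E[x\psi_\delta wJ(\delta)]=P_2(\delta)+O(r^3),\qquad P_2(\delta)=E\big[w_0f_0x\{\tfrac12|y|+(\tfrac12-\tau)y\}\big].$$
Since $P(J(\delta)\ne0\mid X)\le C|y|$, it follows that
$$M-Ee^{x\psi_\delta}=z\mu(\delta)+zP_2(\delta)+O(|z|r^3+z^2r).$$
Using $\log M\le M-1$, we obtain
$$m\{\log M-z\mu(\delta)\}\le-\frac{m\|D\delta\|^2}{2\kappa}+mP_3(\delta)+zmP_2(\delta)+C\mathcal E. \tag{C.3}$$

*Step 3: The density.* Let $V$ and $\varphi$ be the covariance matrix and characteristic function of $X\psi_\delta$ under $\tilde P$. The expansions in Step 2 give $M=1+O(r^2+|z|r)$, a mean of norm $O(r)$, and
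$$V=\kappa I_k+V_1(\delta)+O(r^2+|z|r),\qquad V_1(\delta)=E[\{(1-2\tau)f_0y+\kappa_3x\}XX'].$$
Here $V_1$ is linear and $\|V_1(\delta)\|\le C\|\delta\|$. Let $\Theta=[-\pi,\pi]\times\mathbb R^{k-1}$. We need three facts about $\varphi$.

First, symmetrization and bounded fourth moments give
$$|\varphi(v)|^2\le1-v'Vv+C\|v\|^4.$$

Second, for each $\eta>0$, $|\varphi|$ is bounded away from one on $\Theta\cap\{\|v\|\ge\eta\}$, uniformly in $n$. To see this, note that the tilted law of $X\psi_\delta$ is within $Cr$ in total variation of the untilted law of $X\psi(\varepsilon)$. Under the latter, $\psi(\varepsilon)$ is independent of $X$. Write $v=(v_1,\tilde v')'$, and let $\eta'<\eta/2$ be small.

- If $\|\tilde v\|\ge\eta'$, condition on $\psi(\varepsilon)$. The variable $\tilde v'\tilde X/\|\tilde v\|$ has a bounded density and at least $3/4$ of its mass in $[-2,2]$. It cannot concentrate near a lattice of bounded span, so its characteristic function is uniformly below one in modulus away from the origin.
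- If $\|\tilde v\|<\eta'$, then $\eta/2\le|v_1|\le\pi$. The modulus is at most $|(1-\tau)e^{iv_1}+\tau|+\eta'$, which is uniformly below one.

Third, $(2\pi)^{-k}\int_\Theta|\varphi|^2\le C^k$. Indeed, by Plancherel's identity this is the integral of the squared density of $X\psi_\delta$ under $\tilde P$. On each of its two sheets, that integral is at most $C^kE(d\tilde P/dP)^2$ by Assumption 3.

Fourier inversion gives $\bar p\le(2\pi)^{-k}\int_\Theta|\varphi|^m$. By the first fact, the region $\|v\|\le C_1r$ contributes at most $(2\pi m)^{-k/2}(\det V)^{-1/2}e^{Cnr^4}$. The first two facts imply $|\varphi(v)|\le\exp\{-\min(\|v\|^2,1)/C\}$ on $\Theta$. By the third, the remaining region contributes at most $C^k\exp(-C_1^2nr^2/C)$. Since $nr^2\ge k\log n$, this is smaller than the first bound when $C_1$ is large. Expanding $\log\det V$ yields
$$\log\bar p\le-\frac k2\log(2\pi m\kappa)-\frac{\operatorname{tr}V_1(\delta)}{2\kappa}+C\mathcal E. \tag{C.4}$$

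*Step 4: The determinant.* Up to a remainder with $L^2$ norm $O(r^2+z^2)$,
$$f(y\mid X)e^{\ell(X)}-f_0=\dot f_0y+(\tau-\tfrac12)f_0x+zf_0\big(\tfrac12g'X-w_01\{y>0\}\big).$$
Concavity gives $\log\det D_1\le\log\det D+\operatorname{tr}\{D^{-1}(D_1-D)\}$ for positive semidefinite $D_1$. The $L^4$ norm of $X'D^{-1}X$ is at most $Ck$. So the log-determinant in (C.2) is at most
$$\log\det D+P_1(\delta)+zE\big[\varpi\big(\tfrac12g'X-w_01\{y>0\}\big)\big]+C\mathcal E, \tag{C.5}$$
where $P_1$ is linear with norm at most $Ck$.

To smooth the indicator, let $\chi(y)=\max\{-1,\min(1,y/r^{3/2})\}$. Then $|2\cdot1\{y>0\}-1-\chi(y)|\le1-|\chi(y)|$. The third term of (C.5) is thus at most
$$F_2(\delta)=\tfrac12E\big[\varpi\big\{z(g'X-w_0)-zw_0\chi(y)+|zw_0|(1-|\chi(y)|)\big\}\big].$$

*Step 5: Gaussian integration.* Let $\Pi$ be the projection onto the ball of radius $r$. Put
$$F_0=\Big\{mP_3+P_1-\frac{\operatorname{tr}V_1}{2\kappa}\Big\}\circ\Pi,\qquad F_1=zmP_2\circ\Pi,\qquad F=F_0+F_1+F_2.$$
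Let $\delta^*\sim N(0,\kappa D^{-2}/m)$. By (C.3)–(C.5), the right side of (C.2) is at most
$$(j/m)^ke^{C\mathcal E}\,Ee^{F(\delta^*)},$$
and $(j/m)^k\le e^{Ck^2/n}$.

The Lipschitz constants of $F_0$, $F_1$ and $F_2$ are at most $Cnr^2$, $C|z|nr$ and $C|z|k/r^{3/2}$. Each of their squares, divided by $n$, is at most $C\mathcal E$. Gaussian concentration states that an $\mathsf L$-Lipschitz function $H$ of a standard normal vector satisfies $\log Ee^H\le EH+\mathsf L^2/2$. Hence
$$\log Ee^{F(\delta^*)}\le EF(\delta^*)+C\mathcal E.$$

It remains to compute the means. Since $F_0$ is odd, $EF_0(\delta^*)=0$.

Removing $\Pi$ from $F_1$ changes its mean by $O(1)$, because $n\|\delta^*\|^2\le C\chi_k^2$ and $nr^2\ge k\log n$. The term $x|y|$ in $P_2$ is odd in $\delta$, and $E[(D\delta^*/\kappa)\delta^{*\prime}]=D^{-1}/m$. So
$$EF_1(\delta^*)=z(\tfrac12-\tau)E[\varpi w_0]+O(1).$$

Finally, $\chi$ is odd, $P(|X'\delta^*|\le r^{3/2}\mid X)\le Cr^{3/2}\sqrt n/\|X\|$, and $\varpi\le C\|X\|^2$. Hence
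$$EF_2(\delta^*)\le\tfrac z2E[\varpi(g'X-w_0)]+C|z|r^{3/2}\sqrt{nk}.$$
The last term is at most $Cn|z|r^{5/2}\le C\mathcal E$. Altogether $EF(\delta^*)\le zB_0+C\mathcal E$, which proves (C.1). ∎

**Proof of Lemma 5:** Let $\boldsymbol\pi$ be the stationary distribution, and let $\mathbf N_j$ be the vector of regime counts up to time $j$. Then $\max_{j\le n}\|\mathbf N_j-j\boldsymbol\pi\|=O_P(\sqrt n)$.

By permutation invariance, the probability of $\mathcal A_j$ given the chain is a function of $\mathbf N_j$ alone. It is the same function when the regimes are drawn independently from $\boldsymbol\pi$, in which case the observations are i.i.d. In that case $\mathbf N_j$ is multinomial. By Stirling's formula, each of its values within $x\sqrt n$ of $j\boldsymbol\pi$ has probability at least $n^{-(d-1)/2}/C_x$. Therefore
$$P\Big(\bigcup_j\mathcal A_j\Big)\le P\Big(\max_{j\le n}\|\mathbf N_j-j\boldsymbol\pi\|>x\sqrt n\Big)+C_x\,n\cdot n^{(d-1)/2}\,n^{-d-1}.$$
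Let $n\to\infty$ and then $x\to\infty$. ∎

**Proof of Lemma 6:** Each regime has a fixed positive probability, so the moment bounds also hold within each regime. In particular, $\|E[p_t\mid\zeta_t]\|\le C$. Since $Ep=0$, the bound on the regime counts gives
$$\max_{j\le n}\Big\|\sum_{t\le j}E[p_t\mid\zeta_t]\Big\|=O_P(\sqrt n).$$
For $p_t^\circ=p_t-E[p_t\mid\zeta_t]$, Doob's inequality given the chain yields $\max_j\|\sum_{t\le j}p_t^\circ\|=O_P(\sqrt{nk})$. This proves the first claim. The same bounds hold for $q$. Hence replacing $(p,q)$ by $(p^\circ,q^\circ)$ changes $j(\mathbb E_jp)'(\mathbb E_jq)$ by $O_P(\sqrt k)$.

Given the chain, $\sum_{s\ne t\le j}p_s^{\circ\prime}q_t^\circ$ is a martingale in $j$ with variance at most $Cn^2k$. Its maximum is thus $O_P(n\sqrt k)$. Applying the same decomposition to the scalars $p_t^{\circ\prime}q_t^\circ$, whose second moments are $O(k^2)$, gives
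$$\sum_{t\le j}p_t^{\circ\prime}q_t^\circ=jE[p^{\circ\prime}q^\circ]+O_P(k\sqrt n)$$
uniformly in $j$. Finally, $E[p^{\circ\prime}q^\circ]=E[p'q]+O(1)$. Dividing by $j$ and using $k\le n$ completes the proof. ∎
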